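# Fair and Efficacious Allocation: The Price of Near-Fairness in Metric Assignment, Matching and Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** A lottery is *$\epsilon$-fair* if no agent's expected cost exceeds $1+\epsilon$ times her cost under a fair benchmark mechanism. Niu, Totschnig and Vetta showed that, in machine scheduling, $\epsilon$-fairness is compatible with a constant-factor approximation of the optimal social cost. They conjectured the same for matching, assignment, flows and routing. We characterize when this phenomenon occurs. Scale the optimal social cost to $1$. Suppose that any group with total benchmark cost $x$ can be held to its benchmark costs while the other agents pay at most $\varphi(x)$ in total, where $\varphi\ge 1$ is continuous and nondecreasing. We prove that the worst-case price of $\epsilon$-fairness over all such instances is exactly $(1+\epsilon)R$, where $\int_0^R dx/\varphi(x)=\ln(1+1/\epsilon)$.

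For the assignment problem in a metric space, the price is at most $1+1/\epsilon$ against every benchmark. This is tight against random serial dictatorship, where perfect fairness can cost a factor $n^{0.29}$. The same bound holds for routing agents to servers over symmetric capacitated links, provided the link capacities are doubled. No smaller factor gives a bounded price. For perfect matchings between agents in a metric space, the price is at most $1+\frac2\epsilon+\frac{2}{3\epsilon^2}$, which is tight for bipartite matching with a worst-case benchmark. Finally, every metric assignment instance with equally many agents and items has an ex-ante envy-free lottery within a factor $2+\sqrt2$ of optimal.

## 1 Introduction

School seats, hospital placements and server capacity are increasingly handed out by software, and the people affected want some assurance that they have not been singled out. The traditional assurance is a lottery: put the applicants in a random order and let each take the best option that remains. No personal attribute influences the order. Such a procedure can be very wasteful, however, while the allocation that minimizes waste can treat some individuals far worse than the lottery would.

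Must we choose between the two? Niu, Totschnig and Vetta [19] proposed a way out. Use the fair mechanism as a benchmark, and let an algorithm use personal data provided that nobody's expected cost rises by more than an $\epsilon$ fraction. In machine scheduling with $n$ jobs, they proved that $\epsilon=0$ can force the social cost to be $\Omega(n)$ times optimal, whereas a small $\epsilon>0$ permits a factor $O(1/\epsilon)$. They conjectured that this extends to matching, the assignment problem, flows and network routing, and they identified that conjecture as the main question raised by their work.

If agents had nonnegative utilities rather than costs, the conjecture would be immediate: run the optimal mechanism with probability $\epsilon$. With costs this fails on both counts. The mixture retains almost all of the benchmark's social cost, and an agent whom the optimum treats badly may still lose an unbounded factor. The solution in [19] uses a feature particular to scheduling, namely that many small jobs can be moved to the front with little effect on anyone else. In an assignment problem, moving one agent can displace a long chain of others.

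We show that the deciding factor is *externality*. Suppose a group of agents insists on its benchmark costs. If the resulting damage to everyone else is at most proportional to what the group itself pays, then a negligible bias buys a constant efficacy ratio. We compute the exact trade-off as a function of the externality, and we show that natural assignment and flow problems attain it.

### 1.1 Overview and Results

Section 3 presents the model and exhibits the dichotomy between fairness and efficacy for the assignment problem. Section 4 reduces the $n$ individual fairness constraints to a single weighted constraint, which we meet by cutting a priority list at a random point.

Section 5 proves the main result. For externality $\varphi$, the price of $\epsilon$-fairness is exactly
$$(1+\epsilon)R,\qquad\text{where}\qquad \int_0^R\frac{dx}{\varphi(x)}=\ln\Big(1+\frac1\epsilon\Big).$$
We also obtain a necessary and sufficient condition for an arbitrary family of instances to have a bounded price for every $\epsilon>0$.

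Sections 6 and 7 turn to the conjecture of [19]. In the table below, the upper bounds hold against every benchmark. The last column gives a benchmark for which the bound is tight, where RSD denotes random serial dictatorship.

| Problem | Price of $\epsilon$-fairness | Tight against |
|---|---|---|
| Metric assignment | $1+\frac1\epsilon$ | RSD |
| Flows to servers, with link lengths asymmetric by a factor at most $\theta$ and symmetric link capacities that are infinite or doubled | $\frac{1+\epsilon}{\theta}\big((1+\frac1\epsilon)^\theta-1\big)$ | RSD |
| Flows to servers, with link capacities scaled by a factor less than $2$ | unbounded | RSD |
| Assignment with arbitrary costs | unbounded | RSD |
| Metric bipartite matching with agents on both sides | $1+\frac2\epsilon+\frac2{3\epsilon^2}$ | a fixed matching |

Thus the conjecture is true for metric assignment, metric matching and uncapacitated symmetric networks. It is false for general costs and for hard link capacities.

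In Section 8 we show that no bias at all is needed when the benchmark is the uniformly random assignment. Indeed, in any metric space there is an envy-free lottery with efficacy ratio at most $2+\sqrt2$.

As in [19], fairness refers to expected costs, and the mechanism is given the true data.

## 2 Background and Related Work

The price of fairness was introduced by Bertsimas et al. [3] and Caragiannis et al. [7]. The version studied here, in which each agent is compared with her own benchmark cost, is that of [19]. The case $\epsilon=0$ has been used in practice. In redesigning the Israeli medical internship match, Bronfman et al. [4] maximized welfare subject to no intern doing worse in expectation than under RSD. Our results quantify, for metric costs, what such a constraint can lose and how much a slight relaxation recovers.

For metric assignment, serial dictatorship with a fixed order can be a factor $2^n-1$ from optimal [16, 17]. Caragiannis et al. [5] showed that with a random order the ratio is at most $n$, but is still polynomially large. Our lower bounds adapt the line instances of these papers, along with the device from [5] of placing rapidly growing numbers of agents at successive points. Subsequent work on metric distortion [1, 9, 13] asks what can be achieved from rankings alone. It bounds aggregate objectives and gives no guarantee relative to each agent's benchmark cost. In the utility setting, Immorlica et al. [15] study the approximate Pareto efficiency of RSD and its alternatives, and Connor et al. [10] study its approximate envy-freeness.

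For matchings between agents, Emek et al. [11] proved that the cheapest $\alpha$-stable metric matching can cost $\Theta(n^{\log_2(1+1/(2\alpha))})$ times the optimum. We obtain a constant ratio when stability is measured in expectation, as in [6].

Several of our tools have precedents. Stein and Wein [20] combined two schedules by truncating one and completing it with the other. Aslam et al. [2] optimized the truncation point by a minimax argument. We use this idea with the agents ordered by dual variables instead of by time. Our externality condition resembles the augmentation property of Lin et al. [18] for incremental approximation. Repairing a metric matching along alternating paths is standard [16, 17], as is computing a lottery by running the ellipsoid method on a dual [8, 12]. The fixed-point construction in Section 8 is in the tradition of Hylland and Zeckhauser [14], and its first stage resembles the Boston and raffle mechanisms discussed in [15].

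## 3 The Allocation Problem

An instance consists of a set $N$ of $n$ agents and a finite set of outcomes. Outcome $x$ imposes a cost $c_i(x)\ge0$ on agent $i$, and its *social cost* is $c(x)=\sum_i c_i(x)$. For a lottery over outcomes, the same symbols denote expectations.

### 3.1 Fair Solutions and Optimal Solutions

We assume that the optimal social cost is positive, and we **scale it to $1$** throughout. The social cost of a lottery is then also its *efficacy ratio*. Each instance comes with a *benchmark* lottery, which gives agent $i$ expected cost $b_i$. We write $b(S)=\sum_{i\in S}b_i$.

Our running example is *metric assignment*. Here $n$ agents and at least $n$ items lie in a metric space. Each agent receives a distinct item and pays her distance to it. The natural analogue of scheduling in random order is *random serial dictatorship* (RSD): the agents are ordered uniformly at random, and each takes a nearest remaining item.

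### 3.2 The Dichotomy between Fairness and Efficacy

The following example is essentially that of [5].

> **Example I.** Let $r=1.999$. On the real line, place one item at $0$ and one agent, forming class $0$, at $1$. For $1\le i\le m$, place $3\cdot4^{i-1}$ agents, forming class $i$, and equally many items at $r^i$. Then $n=4^m$ and the optimal social cost is $1$.
>
> Under RSD, the agent of class $0$ takes an item at $r$ if one remains, and otherwise takes the item at $0$. In the former case she displaces the last agent of class $1$. That agent takes an item at $r^2$ if one remains and otherwise the item at $0$, and so on. No point is skipped, because $r-1<1<r^2-1$.
>
> The displacement reaches class $m$ if, for every $i\ge1$, the last agent among classes $0,\dots,i$ belongs to class $i$. These events are independent and each has probability $3/4$. So the social cost is at least $(3r/4)^m\ge n^{0.29}$.

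We will see in Corollary 2 that no lottery can beat this bound without harming some agent.

### 3.3 Near-Fair Mechanisms and Externality

A lottery $x$ is *$\epsilon$-fair* if $c_i(x)\le(1+\epsilon)b_i$ for every agent $i$. The *price of $\epsilon$-fairness* of a family of instances is the supremum, over the family, of the least social cost of an $\epsilon$-fair lottery.

**Definition.** Let $\varphi:[0,\infty)\to[1,\infty)$ be continuous and nondecreasing. An instance has *externality $\varphi$* if for every $S\subseteq N$ there is a lottery $x^S$, called a *repair* for $S$, such that
$$c_i(x^S)\le b_i\quad\text{for all }i\in S,\qquad\text{and}\qquad\sum_{i\notin S}c_i(x^S)\le\varphi\big(b(S)\big).$$

A repair promises nothing to any individual outside $S$. Nor need it be cheap: the repair for $N$ may be the benchmark itself. Nevertheless, we will find a mixture of repairs that is both fair and cheap.

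## 4 Priority Mechanisms

### 4.1 From Individual Fairness to Weighted Fairness

We first show that it suffices to be fair on average, under every weighting of the agents.

**Lemma 1.** *Let $Y$ be a finite set of lotteries. Suppose that for every $\lambda\in\mathbb R^n_{\ge0}$ some mixture $x$ over $Y$ satisfies*
$$\sum_i\lambda_ic_i(x)\le(1+\epsilon)\sum_i\lambda_ib_i\qquad\text{and}\qquad c(x)\le\rho .$$
*Then some mixture over $Y$ is $\epsilon$-fair and has social cost at most $\rho$.*

*Proof.* If not, Farkas' lemma gives $\lambda\ge0$ and $\mu\ge0$ with
$$\sum_i\lambda_i\big(c_i(y)-(1+\epsilon)b_i\big)+\mu\big(c(y)-\rho\big)\ \ge\ 1\qquad\text{for all }y\in Y. \tag{1}$$
Average (1) over the mixture promised for $\lambda$. The left side becomes nonpositive, a contradiction. ∎

Given weights, we will list the agents in decreasing order of weight and use the repair for a prefix of the list. It remains to decide where the prefix ends.

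### 4.2 Cutting the Priority List

Fix $\epsilon>0$ and define
$$F(x)=\epsilon\left(\exp\Big(\int_0^x\frac{dt}{\varphi(t)}\Big)-1\right),\qquad\text{so that}\qquad 1-F(x)+\varphi(x)F'(x)=1+\epsilon. \tag{2}$$
Let $R$ be the solution of $F(R)=1$. Equivalently,
$$\int_0^R\frac{dx}{\varphi(x)}=\ln\Big(1+\frac1\epsilon\Big). \tag{3}$$
If there is no solution, set $R=\infty$.

For finite $z\le R$, let $K_z$ be the random variable that has distribution function $F$ on $[0,z)$ and its remaining mass at $z$. Integrating (2) gives
$$\mathbb E\big[K_z+\varphi(K_z)\big]=(1+\epsilon)z+\varphi(z)\big(1-F(z)\big). \tag{4}$$
When $R<\infty$ we write $K=K_R$. This variable has no atoms, and $\mathbb E[K+\varphi(K)]=(1+\epsilon)R$.

**Lemma 2.** *Suppose $R<\infty$. Let $w_1,\dots,w_n$ and $d_1,\dots,d_n$ be nonnegative, and put $w_{n+1}=0$ and $B_l=d_1+\dots+d_l$. Let $k$ be the largest index in $\{0,\dots,n\}$ with $B_k\le K$. Then*
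$$\mathbb E\Big[\sum_{l\le k}w_ld_l+w_{k+1}\varphi(B_k)\Big]\le(1+\epsilon)\sum_{l=1}^nw_ld_l .$$

*Proof.* Let $p$ be the density of $K$. The coefficient of $w_l$ on the left is
$$d_l\Pr[K\ge B_l]+\varphi(B_{l-1})\Pr[B_{l-1}\le K<B_l]\ \le\ \int_{B_{l-1}}^{B_l}\big(\Pr[K\ge x]+\varphi(x)p(x)\big)\,dx .$$
The integrand equals $1+\epsilon$ for $x<R$, by (2), and it vanishes for $x>R$. So the coefficient is at most $(1+\epsilon)d_l$. ∎

## 5 Fair and Efficacious Allocation

### 5.1 The Efficacy Ratio

**Theorem 1.** *Suppose an instance has externality $\varphi$, and that $R<\infty$ in (3). Then some $\epsilon$-fair lottery has social cost at most $(1+\epsilon)R$. It is a mixture of repairs, each of social cost at most $R+\varphi(R)$.*

*Proof.* Fix one repair for each set, and let $Y=\{x^S:b(S)\le R\}$. Take any weights $\lambda$ and relabel the agents so that $\lambda_1\ge\dots\ge\lambda_n$. Draw $k$ as in Lemma 2, with $w=\lambda$ and $d=b$, and use the repair for $\{1,\dots,k\}$. This repair lies in $Y$, because $B_k\le K\le R$.

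Every agent outside the prefix has weight at most $\lambda_{k+1}$. So the weighted cost of the repair is at most
$$\sum_{l\le k}\lambda_lb_l+\lambda_{k+1}\varphi(B_k).$$
By Lemma 2, this has expectation at most $(1+\epsilon)\sum_l\lambda_lb_l$. The social cost of the repair is at most $B_k+\varphi(B_k)\le K+\varphi(K)$, which has expectation $(1+\epsilon)R$. Now apply Lemma 1. ∎

The proof uses only the existence of the repairs. It does not need $b$ to come from a lottery, or the unit of cost to be the optimum.

It also gives an algorithm. Suppose the data are rational and each repair, with its costs, can be computed in polynomial time. Fix a rational $\rho\ge(1+\epsilon)R$, and consider the system (1) over all repairs. For any $(\lambda,\mu)\ge0$, one of the $n+1$ prefix repairs violates (1), so we have a separation oracle. The ellipsoid method [12] then finds polynomially many repairs for which (1) is already infeasible. By Farkas' lemma, a linear program over these repairs yields an $\epsilon$-fair lottery of social cost at most $\rho$.

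We can now characterize the families in which a negligible bias suffices.

**Corollary 1.** *For any family of instances with benchmarks, the following are equivalent.*

1. *The price of $\epsilon$-fairness is finite for every $\epsilon>0$.*
2. *For every $\eta>0$ there is a $\kappa\ge1$ with the following property. In every instance and for every group $S$, some lottery charges each $i\in S$ at most $(1+\eta)b_i$ and charges the other agents at most $\kappa(1+b(S))$ in total.*

*Proof.* Given the first condition, the cheapest $\eta$-fair lottery serves for every $S$. Given the second, choose $\eta$ with $(1+\eta)^2=1+\epsilon$. Apply Theorem 1 with parameter $\eta$, benchmark vector $(1+\eta)b$ and $\varphi(x)=\kappa(1+x)$. Here $R$ is finite because $\int_0^\infty dx/\varphi(x)$ diverges. ∎

### 5.2 Lower Bound on the Efficacy Ratio

Our tight examples share a structure, which we call a *ladder*. Take points $0=z_0<z_1<\dots<z_m$. Write $\delta_k=z_{k+1}-z_k$ and $\varphi_k=\varphi(z_k)$, and assume $\delta_k<\varphi_k$ for $k<m$.

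A burden starts with class $0$. Class $k$ can pass it to the next class at cost $\delta_k$, or absorb it at cost $\varphi_k$. If class $j$ absorbs it, then for $k<m$ the classes $0,\dots,k$ together pay
$$P_k(j)=\begin{cases}z_j+\varphi_j&\text{if }j\le k,\\ z_{k+1}&\text{if }j>k.\end{cases}$$
Society wants the burden absorbed early. The next two lemmas show that fairness limits how early this can happen.

For a real sequence $G_0,\dots,G_{m-1}$, put $G_{-1}=0$ and
$$D_k(G)=\sum_{i\le k}\big(\varphi_i(G_i-G_{i-1})-\delta_iG_i\big).$$
Let $J$ be a random element of $\{0,\dots,m\}$, and let $H_k=\Pr[J\le k]$. Since $\mathbb E\min(z_J,z_{k+1})=\sum_{i\le k}\delta_i(1-H_i)$, we have
$$\mathbb E\,P_k(J)=z_{k+1}+D_k(H). \tag{5}$$

**Lemma 3.** *If $D_k(H)\le D_k(G)$ for all $k<m$, then $H_k\le G_k$ for all $k<m$.*

*Proof.* Rearranging the sum gives
$$D_k(G)=(\varphi_k-\delta_k)G_k-\sum_{i<k}(\varphi_{i+1}-\varphi_i+\delta_i)G_i .$$
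All the factors in parentheses are positive, so the claim follows by induction on $k$. ∎

**Lemma 4.** *Fix a finite $z$ with $0<z\le R$, and let $\epsilon_m\to\epsilon$. For each $m>z$, take the ladder $z_k=kz/m$ and a random index $J_m$ with*
$$\mathbb E\,P_k(J_m)\le(1+\epsilon_m)z_{k+1}\qquad\text{for all }k<m.$$
*Then $\liminf_m\mathbb E\,\psi(z_{J_m})\ge\mathbb E\,\psi(K_z)$ for every continuous nondecreasing function $\psi$.*

*Proof.* Let $\delta=z/m$ and
$$G_k=\epsilon_m\Big(\prod_{i\le k}(1-\delta/\varphi_i)^{-1}-1\Big).$$
Then $\varphi_k(G_k-G_{k-1})=\delta(G_k+\epsilon_m)$, so $D_k(G)=\epsilon_mz_{k+1}$. By (5) and Lemma 3, $\Pr[J_m\le k]\le G_k$. Hence
$$\mathbb E\,\psi(z_{J_m})\ \ge\ \psi(z)-\sum_{k<m}G_k\big(\psi(z_{k+1})-\psi(z_k)\big).$$
The logarithm of the product defining $G_k$ is $\int_0^{z_k}dt/\varphi(t)+o(1)$, uniformly in $k$. Thus $G_k=F(z_k)+o(1)$ uniformly in $k$. The right side therefore tends to $\psi(z)-\int_0^zF\,d\psi=\mathbb E\,\psi(K_z)$. ∎

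**Theorem 2.** *For every continuous nondecreasing $\varphi\ge1$ and every $\epsilon>0$, the family of all instances with externality $\varphi$ has price of $\epsilon$-fairness exactly $(1+\epsilon)R$. In particular, this price is finite for all $\epsilon>0$ if and only if $\int_0^\infty dx/\varphi(x)=\infty$.*

*Proof.* The upper bound is Theorem 1. For the lower bound, fix a finite $z\le R$ and take the ladder $z_k=kz/m$, with $\delta=z/m$.

There are agents $0,\dots,m$ and one further agent $*$. In outcome $x^j$, for $0\le j\le m$, each agent $i<j$ pays $\delta$, agent $j$ pays $\varphi_j$, and everyone else pays nothing. In one further outcome, $*$ pays $1$ and everyone else pays nothing. This last outcome is optimal. The benchmark is $x^m$.

We check that the instance has externality $\varphi$. If $S$ contains all of $0,\dots,m$, then $x^m$ is a repair. Otherwise let $j$ be the least index missing from $S$. Then $b(S)\ge z_j$, so $x^j$ is a repair.

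Since $b_*=0$, an $\epsilon$-fair lottery has the form $x^J$ for a random index $J$. Summing the fairness constraints of agents $0,\dots,k$ gives $\mathbb E\,P_k(J)\le(1+\epsilon)z_{k+1}$. The social cost is $\mathbb E[z_J+\varphi(z_J)]$. By Lemma 4 and (4), this is at least $(1+\epsilon)z-o(1)$ as $m\to\infty$. Take $z=R$, or let $z\to\infty$ if $R=\infty$. ∎

## 6 Assignments and Flows

We treat assignments and flows together. A *network* is a directed graph in which each arc $e$ has a length $\ell_e\ge0$ and a capacity $u_e$, which is an integer or infinite. Every arc $e$ has a reverse arc $\bar e$ with the same capacity and with $\ell_{\bar e}\le\theta\ell_e$. We call $\theta\ge1$ the *asymmetry* of the network.

Agents and items (unit-capacity servers) are located at nodes. A *routing* sends each agent along a path to a distinct item, and each agent pays the length of her path. It is *$\sigma$-feasible* if at most $\sigma u_e$ paths use each arc $e$. The optimum and the benchmark always use $1$-feasible routings.

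If capacities are infinite, then every routing is feasible and we have an assignment problem. If also $\theta=1$, we have metric assignment.

### 6.1 The Efficacy Ratio for Assignments and Flows

**Lemma 5.** *Let $y$ be a $1$-feasible routing and let $S\subseteq N$. Some $2$-feasible routing keeps the paths of $S$ and charges the other agents at most $1+\theta\sum_{i\in S}c_i(y)$ in total.*

*Proof.* Let $g_e$ count the paths of an optimal routing that use $e$, and let $f_e$ count the paths of $S$ in $y$ that use $e$. Define the difference flow
$$h_e=(g_e+f_{\bar e}-g_{\bar e}-f_e)^+ .$$
Then $f_e+h_e\le\max(f_e,\ g_e+f_{\bar e})\le2u_e$, and
$$\sum_e\ell_eh_e\le\sum_e\ell_e(g_e+f_{\bar e})\le1+\theta\sum_{i\in S}c_i(y).$$

At a node $v$, let $a_v$ be the number of agents outside $S$. Let $o_v$ be the number of items used there by the optimum, and let $s_v$ be the number used by $S$ in $y$. The net outflow of $h$ at $v$ is $a_v+s_v-o_v$. So $h$ is an integral flow with supply $a_v+(s_v-o_v)^+$ and demand $(o_v-s_v)^+$ at each node $v$.

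Decompose $h$ into cycles and unit paths from supplies to demands, allowing paths with no arcs. Give $a_v$ of the paths starting at $v$ to the agents outside $S$ located there, and discard everything else. At most $s_v+(o_v-s_v)^+=\max(s_v,o_v)$ agents now end at $v$, so there are enough items. ∎

**Theorem 3.** *Take a network of asymmetry $\theta$, any benchmark, and any $\epsilon>0$. There is an $\epsilon$-fair lottery over $2$-feasible routings with efficacy ratio at most*
$$\rho_\theta(\epsilon)=\frac{1+\epsilon}{\theta}\left(\Big(1+\frac1\epsilon\Big)^{\theta}-1\right).$$
*In particular, for metric assignment there is an $\epsilon$-fair lottery with efficacy ratio at most $1+1/\epsilon$, in which every assignment costs at most $1+2/\epsilon$.*

*Proof.* Draw a routing $y$ from the benchmark. By Lemma 5, the instance with benchmark $y$ and $2$-feasible outcomes has externality $\varphi(x)=1+\theta x$. Equation (3) gives $1+\theta R=(1+1/\epsilon)^\theta$. Apply Theorem 1 and average over $y$. When $\theta=1$ we have $R=1/\epsilon$, which gives the last sentence. ∎

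The mechanism needs only one sample from the benchmark. It never has to compute the expected costs of RSD. For metric assignment, the ratio $1+1/\epsilon$ is attained by a single linear program: find the cheapest fractional assignment in which each agent pays at most $1+\epsilon$ times her cost in the sample.

### 6.2 Lower Bounds for Random Serial Dictatorship

We realize a ladder with $\varphi(x)=1+\theta x$ on a path $v_{-1},v_0,\dots,v_m$ with infinite capacities. Both arcs between $v_{-1}$ and $v_0$ have length $1$. For $k\ge 0$, the arc from $v_k$ to $v_{k+1}$ has length $\delta_k$, and its reverse has length $\theta\delta_k$.

There is one item at $v_{-1}$ and one agent, forming class $0$, at $v_0$. For $k\ge1$ there are $n_k$ agents, forming class $k$, and $n_k$ items at $v_k$. The optimal social cost is $1$.

**Lemma 6.** *Suppose a routing gives the item at $v_{-1}$ to class $j$. Then its social cost is at least $z_j+\varphi_j$. Moreover, for each $k<m$, the classes $0,\dots,k$ together pay at least $P_k(j)$.*

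*Proof.* The agent who receives that item pays $1+\theta z_j=\varphi_j$. For each $i<j$, the classes $0,\dots,i$ contain one more agent than there are items at $v_0,\dots,v_i$. None of these agents goes to $v_{-1}$, so one of them uses the arc from $v_i$ to $v_{i+1}$. Adding these costs gives both bounds. ∎

**Theorem 4.** *For all $\theta\ge1$ and $\epsilon>0$, the price of $\epsilon$-fairness against RSD is at least $\rho_\theta(\epsilon)$, even on paths of asymmetry $\theta$ with infinite capacities. Hence for metric assignment it is exactly $1+1/\epsilon$, even on the line.*

*Proof.* Take $z_k=kR/m$, with $\delta=R/m<1$. Consider a run of RSD. Until the item at $v_{-1}$ is taken, exactly one class has one more remaining agent than there are remaining items at its node, and every other class is balanced. Afterwards, all classes are balanced. It follows that only the last agent of a class can fail to find an item at her own node. So the social cost of any run is at most $(m+1)\Delta$, where $\Delta$ is the diameter of the network. This bound does not depend on the $n_k$.

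Let $\mathcal E$ be the event that, for every $k\ge1$, the last agent among classes $0,\dots,k$ belongs to class $k$. On $\mathcal E$, induction on $k$ shows that the last agent of each class $k<m$ finds $v_0,\dots,v_k$ empty and takes an item at $v_{k+1}$. So each such class pays exactly $\delta$.

Let the $n_k$ grow so quickly that $(1-\Pr[\mathcal E])(m+1)\Delta\le\delta/m$. Then the benchmark cost of classes $0,\dots,k$ is at most $(1+\frac1m)z_{k+1}$.

Now take an $\epsilon$-fair lottery, and let $J$ be the class that receives the item at $v_{-1}$. By Lemma 6,
$$\mathbb E\,P_k(J)\le(1+\epsilon)\Big(1+\frac1m\Big)z_{k+1}\qquad\text{for all }k<m.$$
By Lemmas 4 and 6, its social cost is at least $\mathbb E[K+\varphi(K)]-o(1)=\rho_\theta(\epsilon)-o(1)$. ∎

Since $\rho_\theta(\epsilon)\to\infty$ as $\theta\to\infty$, the assignment problem with arbitrary costs has an unbounded price for every $\epsilon$. We can also complete the discussion of Example I.

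**Corollary 2.** *In Example I, every lottery that is $0$-fair against RSD has efficacy ratio at least $n^{0.29}$.*

*Proof.* The example is the ladder with $\theta=1$ and $z_k=r^k-1$. Note that $\delta_k=(r-1)r^k<r^k=\varphi_k$. Let $J$ and $J'$ be the classes that receive the item at $0$ under RSD and under a $0$-fair lottery, respectively.

Under RSD, classes $0,\dots,k$ pay exactly $P_k(J)$. So Lemma 6 gives $\mathbb E\,P_k(J')\le\mathbb E\,P_k(J)$ for all $k<m$. By (5) and Lemma 3, $\Pr[J'=m]\ge\Pr[J=m]=(3/4)^m$. When $J'=m$, the social cost is at least $r^m$. ∎

Randomization is also essential in Theorem 3. Modify Example I to have one agent per class and $r=1+\frac1{2+\epsilon}$. Let the benchmark send each agent $i<m$ to the item at $r^{i+1}$. A deterministic $\epsilon$-fair assignment must then give the item at $0$ to agent $m$, at cost $r^{n-1}$.

### 6.3 The Need for Extra Link Capacity

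**Theorem 5.** *Fix $1\le\sigma<2$ and $\epsilon>0$. For $\sigma$-feasible routings, the price of $\epsilon$-fairness against RSD is unbounded. This holds on a symmetric path with four nodes, even if the capacities need only hold in expectation.*

*Proof.* Take the path $v_1v_2v_3v_4$ with edge lengths $1$, $0$ and $M>1$. The middle edge has capacity $1$ in each direction, and the other capacities are infinite. There are two items at $v_1$, $L$ items at $v_3$, and one item at $v_4$. One agent is at $v_2$, and $L+1$ agents are at $v_3$. Before scaling, the optimal social cost is $2$.

Under RSD, each agent takes a cheapest path with spare capacity to a remaining item. The agent at $v_2$ pays $0$ if she is among the first $L$ agents, and pays $1$ otherwise. So her benchmark cost is $2/(L+2)$. An $\epsilon$-fair lottery must therefore serve her at $v_3$ with probability $p\ge1-2(1+\epsilon)/(L+2)$.

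In expectation, at least $1+p$ of the agents at $v_3$ are then served elsewhere, and at most $\sigma$ of them cross the middle edge. The rest pay $M$ each. For large $L$ we have $1+p-\sigma\ge(2-\sigma)/2$. The efficacy ratio is thus at least $M(2-\sigma)/4$, and $M$ is arbitrary. ∎

## 7 Matchings

In the *metric matching problem*, the agents are points of a metric space and an outcome is a perfect matching between them. Each agent pays the distance to her partner. In the *bipartite* version, the agents form two sides of equal size and partners must come from opposite sides. Each edge is paid for twice, so an optimal matching $M^*$ has length $\frac12$.

Both ends of every edge must now be treated fairly. This changes the price from linear to quadratic in $1/\epsilon$.

**Theorem 6.** *For metric matching, bipartite or not, with any benchmark and any $\epsilon>0$, some $\epsilon$-fair lottery has efficacy ratio at most*
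$$1+\frac2\epsilon+\frac2{3\epsilon^2}.$$
*For the bipartite version with a worst-case benchmark, this bound is tight.*

*Proof.* Take $\varphi(x)=1+2x$. Then $F(x)=\epsilon(\sqrt{1+2x}-1)$, so $\sqrt{1+2K}$ is uniform on $[1,1+1/\epsilon]$. It follows that the stated bound equals $\mathbb E[1+4K]$.

*Upper bound.* By conditioning on a sample, we may assume that the benchmark is a single matching $M$. Let $M'\subseteq M$ have length $B$. The symmetric difference of $M'$ and $M^*$ consists of cycles and of paths with an odd number of edges. The endpoints of these paths are exactly the agents not covered by $M'$. Match the two ends of each path; in the bipartite case they lie on opposite sides. By the triangle inequality, the newly matched agents pay at most $2(\frac12+B)=\varphi(B)$ in total. The social cost of the resulting matching is at most $1+4B$.

Now take any weights $\lambda$. Let edge $l$ of $M$ have length $d_l$ and endpoint weights $w_l\ge w'_l$. Order the edges so that $w_1\ge w_2\ge\cdots$. Draw $k$ as in Lemma 2, keep the first $k$ edges, and complete the matching as above. Every newly matched agent has weight at most $w_{k+1}$, so the weighted cost is at most
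$$\sum_lw'_ld_l+\sum_{l\le k}w_ld_l+w_{k+1}\varphi(B_k).$$
By Lemma 2, its expectation is at most $(1+\epsilon)\sum_i\lambda_ib_i$. The expected social cost is at most $\mathbb E[1+4K]$. Lemma 1 now gives the upper bound.

*Lower bound.* Take the ladder $z_k=kR/m$, and put $x_k=\frac14+\frac12z_k$. The first side consists of agents $a_k$ at $x_k$ for $0\le k\le m$, and $g'_k$ at $-x_k$ for $1\le k\le m$. The second side is its mirror image, with $a'_k$ at $-x_k$ and $g_k$ at $x_k$. The optimum matches $a_0$ with $a'_0$ and matches everyone else at distance zero. Its social cost is $1$.

The benchmark consists of the edges $a_kg_{k+1}$ and $a'_kg'_{k+1}$ for $k<m$, together with $a_ma'_m$. For $k<m$, the group $S_k=\{a_i,a'_i:i\le k\}$ has benchmark cost $z_{k+1}$.

Every perfect matching has an edge of the form $a_ia'_j$, since the $a_i$ outnumber the $g_i$. Let $I$ be the least $i$, and $I'$ the least $j$, that occurs in such an edge. Then $a_I$ and $a'_{I'}$ each pay at least $\frac12(1+z_I+z_{I'})$. For each $i<I$, one of $a_0,\dots,a_i$ is matched to the right of $x_i$, and so crosses the interval $[x_i,x_{i+1}]$. The same holds on the left. Hence $S_k$ pays at least
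$$\tfrac12\min(z_I,z_{k+1})+\tfrac12\min(z_{I'},z_{k+1})+\tfrac12\big(\mathbf 1_{I\le k}+\mathbf 1_{I'\le k}\big)(1+z_I+z_{I'})\ \ge\ \tfrac12P_k(I)+\tfrac12P_k(I').$$
This is an equality unless exactly one of the two indices is at most $k$. If, say, $I\le k<I'$, it follows from $z_{I'}\ge z_I$. The same count shows that the social cost is at least $1+2z_I+2z_{I'}$.

Given an $\epsilon$-fair lottery, let $J$ equal $I$ or $I'$ according to a fair coin. Then $\mathbb E\,P_k(J)\le(1+\epsilon)z_{k+1}$ for all $k<m$, and the social cost is at least $\mathbb E[1+4z_J]$. By Lemma 4, this is at least $\mathbb E[1+4K]-o(1)$. ∎

Since the benchmark is arbitrary, we may take it to be a stable matching. The resulting constant should be compared with the polynomial lower bound of [11] for deterministic matchings.

**Corollary 3.** *For metric matching and any $\epsilon>0$, some lottery $x$ has efficacy ratio at most $1+\frac2\epsilon+\frac2{3\epsilon^2}$ and satisfies $\min(c_i(x),c_j(x))\le(1+\epsilon)\,d(i,j)$ for every pair $i,j$ of potential partners.*

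*Proof.* Construct the benchmark by repeatedly matching a closest pair of unmatched potential partners. Then $\min(b_i,b_j)\le d(i,j)$ for every such pair. Apply Theorem 6. ∎

## 8 Envy-Free Assignments

We return to metric assignment, now with exactly $n$ items. A benchmark that ignores locations entirely is the uniformly random assignment. Against this benchmark no bias is needed, and a stronger form of fairness is available.

A lottery is *envy-free* if no agent would lower her expected cost by receiving another agent's random item in place of her own. Averaging over all $n$ agents shows that such a lottery is $0$-fair against the uniform benchmark.

**Theorem 7.** *Every metric assignment instance with $n$ agents and $n$ items has an envy-free lottery with efficacy ratio at most $2+\sqrt2$. It can be computed in polynomial time. The constant cannot be reduced below $3$.*

*Proof.* The idea is that each agent applies for an item. Oversubscribed items are shared among their applicants, and the overflow is sent to undersubscribed items as cheaply as possible.

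*Construction.* Let $y_{ih}$ be the fraction of agent $i$ that applies for item $h$, and put $m_h=\sum_iy_{ih}$. Let $W(y)\subseteq[0,n]^{n\times n}$ be the set of minimum-cost transportation plans from the supplies $(m_h-1)^+$ to the demands $(1-m_h)^+$.

For $w\in[0,n]^{n\times n}$, define a distribution over items by
$$L_h=\frac{\mathbf 1_h+\sum_gw_{hg}\mathbf 1_g}{1+\sum_gw_{hg}},$$
where $\mathbf 1_g$ is the point mass at $g$. Let $Y(w)$ be the set of profiles $y$ in which each agent applies only for items $h$ that minimize her expected distance under $L_h$.

Both correspondences have nonempty convex values. They have closed graphs, because $L_h$ is continuous in $w$ and the optimal transportation cost is continuous in $y$. By Kakutani's theorem, there is a pair with $y\in Y(w)$ and $w\in W(y)$.

Give agent $i$ the distribution $\sum_hy_{ih}L_h$. The denominator of $L_h$ is $\max(m_h,1)$. So an item $g$ with $m_g\ge1$ is allocated with total probability $m_g/m_g=1$. An item $g$ with $m_g<1$ is allocated with total probability $m_g+\sum_hw_{hg}=1$. By the Birkhoff–von Neumann theorem, these distributions come from a lottery over assignments. It is envy-free, because everyone receives a mixture of the $L_h$, and each agent's own mixture uses only those she likes best.

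*Two bounds on the optimum.* Let $c_i$ be the cost of agent $i$ in this lottery. Put $q_h=1-1/\max(m_h,1)$ and $\alpha_{ih}=d(i,h)$. If $q_h>0$, draw an item $g$ with probability proportional to $w_{hg}$, and put $\tau_h=\mathbb E\,d(h,g)$ and $\beta_{ih}=\mathbb E\,d(i,g)$. If $q_h=0$, put $\tau_h=0$ and $\beta_{ih}=\alpha_{ih}$.

Whenever $y_{ih}>0$, we have
$$c_i=(1-q_h)\alpha_{ih}+q_h\beta_{ih},\qquad\alpha_{ih}\le c_i\le\beta_{ih},\qquad\tau_h\le\alpha_{ih}+\beta_{ih}. \tag{6}$$
To see the middle claim, note that an item $g$ with $w_{hg}>0$ is undersubscribed. So $L_g=\mathbf 1_g$, and hence $c_i\le d(i,g)$. This gives $c_i\le\beta_{ih}$, and then $\alpha_{ih}\le c_i$ follows because $q_h<1$.

Let $o(i)$ be the item of agent $i$ in the optimum. She could apply for it, so $c_i\le d(i,o(i))+q_{o(i)}\tau_{o(i)}$. Sum over $i$, and use the fact that $m_h(1-q_h)=1$ when $q_h>0$. This gives
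$$\sum_{i,h}y_{ih}\big(c_i-q_h(1-q_h)\tau_h\big)\le1. \tag{7}$$

Next, moving mass $y_{ih}$ from $h$ to $o(i)$ transports the vector $(m_h)$ to the all-ones vector, at cost at most $\sum_{i,h}y_{ih}\alpha_{ih}+1$. By the triangle inequality, some optimal transport between these vectors leaves their common mass in place. Its cost is therefore that of $w$, namely $\sum_hm_hq_h\tau_h$. Thus
$$\sum_{i,h}y_{ih}\big(q_h\tau_h-\alpha_{ih}\big)\le1. \tag{8}$$

*Combining the bounds.* Let $A=1+\sqrt2$. Dropping subscripts, we claim that (6) implies
$$c\le A\big(c-q(1-q)\tau\big)+(q\tau-\alpha). \tag{9}$$
This is equivalent to $\sqrt2\,c-\alpha-q\tau(\sqrt2-Aq)\ge0$. If $Aq\ge\sqrt2$, it follows from $c\ge\alpha$. Otherwise, use $\tau\le\alpha+\beta$ and then $\beta\ge\alpha$. The expression is at least
$$\alpha\big(\sqrt2-1-2\sqrt2\,q+Aq^2\big)+Aq^2\beta\ \ge\ \alpha(\sqrt2-1)\big(1-\sqrt2Aq\big)^2\ \ge\ 0 .$$
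Summing (9) with weights $y_{ih}$, and applying (7) and (8), gives $\sum_ic_i\le A+1=2+\sqrt2$.

The fixed point need not be computed. Envy-freeness is a linear condition on a doubly stochastic matrix, so linear programming finds the cheapest envy-free lottery.

*Lower bound.* On the line, place one item at $-1$, one agent at a small $\eta>0$, and $n-1$ agents and $n-1$ items at $1$. Everyone strictly prefers the items at $1$. So an envy-free lottery gives each agent the item at $-1$ with probability $1/n$. As $n\to\infty$ and $\eta\to0$, its efficacy ratio tends to $3$. ∎

## 9 Conclusion

The phenomenon found by Niu, Totschnig and Vetta occurs exactly when every group can be approximately protected at a cost to the others proportional to the optimum plus the group's own benchmark cost. This holds for metric assignment, metric matching and flows to servers over uncapacitated links of bounded asymmetry. It fails for general costs and for hard link capacities.

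Several questions remain. We have not shown that Theorem 6 is tight for non-bipartite matching, or for a benchmark that chooses in random order. The price of envy-freeness for metric assignment lies somewhere between $3$ and $2+\sqrt2$. We have also not treated routing with individual destinations or load-dependent delays, where Corollary 1 reduces the question to one about protecting a single group.

## References

1. N. Anari, M. Charikar, P. Ramakrishnan. Distortion in metric matching with ordinal preferences. *EC*, 2023.
2. J. Aslam, A. Rasala, C. Stein, N. Young. Improved bicriteria existence theorems for scheduling. *SODA*, 1999.
3. D. Bertsimas, V. Farias, N. Trichakis. The price of fairness. *Operations Research* 59, 2011.
4. S. Bronfman, N. Alon, A. Hassidim, A. Romm. Redesigning the Israeli medical internship match. *ACM Transactions on Economics and Computation* 6, 2018.
5. I. Caragiannis, A. Filos-Ratsikas, S. Frederiksen, K. Hansen, Z. Tan. Truthful facility assignment with resource augmentation: an exact analysis of serial dictatorship. *WINE*, 2016.
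6. I. Caragiannis, A. Filos-Ratsikas, P. Kanellopoulos, R. Vaish. Stable fractional matchings. *EC*, 2019.
7. I. Caragiannis, C. Kaklamanis, P. Kanellopoulos, M. Kyropoulou. The efficiency of fair division. *Theory of Computing Systems* 50, 2012.
8. R. Carr, S. Vempala. Randomized metarounding. *Random Structures & Algorithms* 20, 2002.
9. M. Charikar, A. Haqi, J. Hastings, Y. Huang, P. Ramakrishnan. Sublinear metric distortion for matching. arXiv:2611.05777, 2026.
10. F. Connor, M. Dupré la Tour, L.-R. Langevin, V. Narayan, N. Ndiaye, N. Rahman, A. Vetta. Random serial dictatorship is $\sqrt2$-envy-free. arXiv:2607.03463, 2026.
11. Y. Emek, T. Langner, R. Wattenhofer. The price of matching with metric preferences. *ESA*, 2015.
12. M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
13. J. Hastings, P. Ramakrishnan. Fair metric distortion for matching with preferences. arXiv:2510.05460, 2025.
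14. A. Hylland, R. Zeckhauser. The efficient allocation of individuals to positions. *Journal of Political Economy* 87, 1979.
15. N. Immorlica, B. Lucier, E. G. Weyl, J. Mollner. Approximate efficiency in matching markets. *WINE*, 2017.
16. B. Kalyanasundaram, K. Pruhs. Online weighted matching. *Journal of Algorithms* 14, 1993.
17. S. Khuller, S. Mitchell, V. Vazirani. On-line algorithms for weighted bipartite matching and stable marriages. *Theoretical Computer Science* 127, 1994.
18. G. Lin, C. Nagarajan, R. Rajaraman, D. Williamson. A general approach for incremental approximation and hierarchical clustering. *SIAM Journal on Computing* 39, 2010.
19. A. Niu, A. Totschnig, A. Vetta. Fair algorithm design: fair and efficacious machine scheduling. arXiv:2204.06438, 2022.
20. C. Stein, J. Wein. On the existence of schedules that are near-optimal for both makespan and total weighted completion time. *Operations Research Letters* 21, 1997.
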